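\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Vp}{\mathcal{V}^{\mathrm{path}}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ramp}{\mathsf{Ramp}}
\newcommand{\I}{\mathbb{I}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\title{The Price of Risk Control in Phased Releases:\\ Minimax Rates for Bounded Outcomes with Arbitrary Drift}
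\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A phased release exposes a growing share of users to a new feature, while limiting to $\delta$ the probability that its unobserved cumulative harm exhausts a budget $b$. The Bayesian algorithm proposed for this problem needs past stages to predict the next one. We drop that assumption and determine what risk control then costs. There are $T$ stages of $2n$ units, at most half of which are treated, and the potential outcomes are arbitrary numbers in $[0,1]$ fixed in advance. For all $T$ and $b$, all $\delta\le1/10$ and all $n\ge\log(1/\delta)$, we find the minimax regret up to universal constants. We do so both when the budget is checked at the end and when it is checked throughout, and the two answers differ. Any design that splits its risk tolerance across stages has regret, normalized by $n$, that becomes linear in $T$ as $n\to\infty$. A design that randomizes when it scales up has regret $O(T\log(1/\delta)/b+\sqrt{T\log(1/\delta)}+1/\delta)$ for every $n$. When $T\ge\delta^{-2}$ and $b\ge\delta^{-3}\sqrt T$ we also find the leading constant, which shows that a risk tolerance of $\delta$ is worth as much as a budget of $\delta n\sqrt T$.
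\end{abstract}

\section{Introduction}
A firm that releases a feature in phases gives up some of the benefit of a good feature in order to limit the damage from a bad one. Li, Mao and Bojinov \cite{LMB} formalized the limit on damage. The cumulative treatment effect on the treated units must end above a negative budget with probability at least $1-\delta$, even though it involves counterfactual outcomes and is never observed. They split $\delta$ across the stages and choose each ramp size from a Gaussian posterior.

Their work leaves two basic questions. The first is whether risk can be controlled when earlier stages do not predict later ones, as happens when a fault appears late or the audience changes. In their simulation with a decreasing treatment effect, the risk of ruin is about $18\%$ against a tolerance of $5\%$. The second is how much benefit \emph{must} be given up, and whether splitting $\delta$ across stages is the right way to give up as little as possible.

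This paper answers both questions for bounded potential outcomes that are fixed in advance and otherwise arbitrary. We measure lost benefit by the regret against the better of two plans: never releasing, and going to the $50\%$ max-power stage at once. Let $n$ be the number of treated units at max power, $b$ the size of the budget and $T$ the number of stages, and write
\begin{equation}\label{eq:params}
\ell:=\log\frac1\delta,\qquad \Lambda:=\log\Big(e+\frac{n\sqrt T}{b}\Big),\qquad T_\delta:=\min\{T,1/\delta\}.
\end{equation}
For $\delta\le1/10$ and $n\ge\ell$, Theorem~\ref{thm:main} shows that the minimax regret, divided by $n$, is within constant factors of the smaller of $T$ and
\[
\frac{T\ell}{b}+\sqrt{T\min\{\Lambda,\ell\}}+\sqrt{T_\delta\min\{\Lambda,T_\delta\}}.
\]
The first term is the price of learning from noisy data while the harm is hidden. The other two are the price of drift.

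This expression stays bounded as the population grows, although one bad stage at max power can cost $n$, which may be arbitrarily larger than $b$. A design that must stay within budget at all stages simultaneously has to earn its way up, and we show that its drift term is $\sqrt{T\Lambda}$. The same lower bound holds for every design that splits $\delta$ across stages. The constraint of \cite{LMB} does not ask for that much. Our design runs a small pilot and scales it up when the pilot's gains first cross a randomly chosen level. Whenever the feature turns harmful, at most one of the possible levels is caught in the middle of this surge. The same tolerance $\delta$ therefore covers all stages, and the cost of a large population is paid over only $1/\delta$ of them.

\subsection{Literature review}
Quantitative ramping rules were proposed in \cite{SQR,Zhao}, and the shared budget and risk-of-ruin constraint are due to \cite{LMB}. These papers use a statistical model to link the stages and give no lower bounds on regret. Non-stationary rollouts are studied as an experts problem in \cite{MVY}, without a risk-of-ruin constraint.

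The closest results in online learning trade loss relative to a baseline against regret \cite{Cover,EKMW,KP,Koolen}. With fully observed payoffs and divisible stakes, Kapralov and Panigrahy \cite{KP} obtain the optimal trade-off, which in our notation is the rate $\sqrt{T\Lambda}$. Under a constraint on the sure or expected loss, the regret must become linear as the permitted loss tends to zero. We show that a constraint in probability behaves differently. Under bandit feedback with one unit per round, Lattimore \cite{Lat} shows that expected loss $b$ forces regret of order $T/b$, and matches this up to a logarithm for adversarial rewards. Our term $T\ell/b$ is the counterpart for realized, unobserved harm. Conservative bandits \cite{WSLS,Cheng} protect a fraction of the baseline's reward at all times, so their budget grows with the horizon. Recent adversarial algorithms \cite{Muller,Hu} have nearly constant expected loss relative to a baseline that plays every arm, which excludes an all-control baseline. To our knowledge, neither rate in Theorem~\ref{thm:main}, nor the separation between them, has appeared before.

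Several ingredients are classical. Staking a fraction of a cushion goes back to \cite{Kelly,BP}. Randomization inference for effects on the treated is developed in \cite{Ros}, and time-uniform bounds for experiments in \cite{HRMS}. The reciprocal term in our potential is related to strategies for the Big Match \cite{BF} and to polynomial bandit potentials \cite{AB}. Randomizing the time of a risky action against a fixed sequence is the idea behind \cite{BF,Drucker}. Our third algorithm uses exponential backoff \cite{MB}, analyzed with a potential in the style of \cite{MN}.

\paragraph{Notation.} We write $[T]=\{1,\dots,T\}$, $x\wedge y=\min\{x,y\}$ and $x^\pm=\max\{\pm x,0\}$, and we set $\min\emptyset=\infty$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\section{Risk-of-ruin-constrained experiments without a model}\label{sec:setting}
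The release has $T$ stages, and stage $t$ has a population $\Nc_t$ of $2n$ units. Unit $i\in\Nc_t$ has potential outcomes $Y_{i,t}(0),Y_{i,t}(1)\in[0,1]$, so there is no interference or carryover. We call the collection $Y$ of all these numbers a \emph{table}. It is fixed before the experiment, and nothing else is assumed about it.

A \emph{design} chooses a ramp size $m_t\in\{0,\dots,n\}$ from the earlier data and its own random coins. A uniformly random set $\Tc_t\subset\Nc_t$ of $m_t$ units is then treated. The design sees $Y_{i,t}(1)$ for the treated units and $Y_{i,t}(0)$ for the others. We write $\Fc_t$ for the $\sigma$-algebra of the assignments and observed outcomes through stage $t$. Following \cite{LMB}, let
\[
r_t:=\sum_{i\in\Tc_t}\big(Y_{i,t}(1)-Y_{i,t}(0)\big),\qquad R_t:=\sum_{s\le t}r_s .
\]
Negative values represent harm. Fix a budget $B<0$ and put $b:=-B$. Throughout the paper, $0<\delta\le1/10$.

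\begin{Definition}[RRC designs]\label{def:rrc}
A design is \emph{risk-of-ruin-constrained}, or $(\delta,B)$-\emph{RRC}, if $\PP(R_T\le B)\le\delta$ on every table. It is \emph{pathwise} $(\delta,B)$-\emph{RRC} if $\PP(\min_{t\le T}R_t\le B)\le\delta$ on every table.
\end{Definition}

The first condition is that of \cite{LMB}, imposed on every table. Applying it to the table whose effects are set to zero after stage $t$ shows that an RRC design satisfies
\begin{equation}\label{eq:each}
\PP(R_t\le B)\le\delta\qquad\text{for each fixed } t\in[T].
\end{equation}

Let $\theta_t:=\frac1{2n}\sum_{i\in\Nc_t}(Y_{i,t}(1)-Y_{i,t}(0))$ and $S_t:=\sum_{s\le t}\theta_s$. Running at max power from the start gains $nS_T$ in expectation, and never releasing gains $0$.

\begin{Definition}[Regret]
The regret of a design on a table $Y$ is $\Reg(Y):=S_T^+-\E R_T/n$. The infimum of $\sup_Y\Reg(Y)$ over $(\delta,B)$-RRC designs is denoted by $\Vc$, and the infimum over pathwise $(\delta,B)$-RRC designs by $\Vp$.
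\end{Definition}

If $\theta_t=\theta>0$ for all $t$, then $\Reg(Y)/\theta=\E\sum_t(1-m_t/n)$ is the number of max-power stages lost to ramping. Regret thus extends ramp-up speed to features whose effect changes. The design that treats nobody shows that $\Vc\le\Vp\le T$.

\section{Minimax regret and the algorithms}
\subsection{The price of controlling the risk of ruin}
Recall $\ell,\Lambda,T_\delta$ from \eqref{eq:params}. The upper bounds below come from the algorithms of Sections~\ref{sec:ledger} and~\ref{sec:surge}, and the lower bounds from Appendix~\ref{app:lower}. They are combined in Appendix~\ref{app:assemble}.

\begin{Theorem}[Minimax regret]\label{thm:main}
For all $T\ge1$, $b>0$, $0<\delta\le1/10$ and $n\ge\ell$,
\begin{align}
\Vc&\asymp T\wedge\Big(\frac{T\ell}{b}+\sqrt{T(\Lambda\wedge\ell)}+\sqrt{T_\delta(\Lambda\wedge T_\delta)}\Big),\label{eq:V}\\
\Vp&\asymp T\wedge\Big(\frac{T\ell}{b}+\sqrt{T\Lambda}\Big).\label{eq:Vp}
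\end{align}
The upper bounds hold for every $n\ge1$.
\end{Theorem}

When the horizon and the budget are large compared with $1/\delta$, the middle term of \eqref{eq:V} dominates, and we can identify its constant. Neither condition below involves $n$.

\begin{Theorem}[Leading constant]\label{thm:sharp}
If $0<\delta\le1/10$, $T\ge\delta^{-2}$ and $b\ge\delta^{-3}\sqrt T$, then for every $n\ge1$,
\[
\Big|\Vc-\sqrt{2T(\Lambda\wedge\ell)}\Big|\le C\sqrt T .
\]
\end{Theorem}

For $b\le n\sqrt T$ we have $\Lambda\wedge\ell=-\log\big(\delta+b/(n\sqrt T)\big)+O(1)$. In the range of Theorem~\ref{thm:sharp}, tolerance and budget are therefore substitutes, and a tolerance of $\delta$ is worth a budget of $\delta n\sqrt T$.

Two natural classes of designs cannot make this substitution. Call a design \emph{stage-wise} if, on every table, there are $\Fc_{t-1}$-measurable $\Delta_t\in[0,1)$ such that almost surely
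\[
\PP(R_t\le B<R_{t-1}\mid\Fc_{t-1})\le\Delta_t\quad\text{for all }t,\qquad \prod_{t\le T}(1-\Delta_t)\ge1-\delta .
\]
This includes every design that satisfies the risk decomposition of \cite[Theorem 3.1]{LMB} on every table. Call a design \emph{deterministic} if $m_t$ is a function of the unlabelled outcomes observed in the earlier treatment and control groups.

\begin{Corollary}[Splitting the tolerance is suboptimal]\label{cor:split}
Every stage-wise design, and every deterministic $(\delta,B)$-RRC design, has $\sup_Y\Reg(Y)\ge(T\wedge\sqrt{T\Lambda})/144$.
\end{Corollary}

For example, fix $\delta$ and let $b\ge\sqrt T$. Then $\Vc=O(\sqrt T)$ uniformly in $n$. The designs of Corollary~\ref{cor:split} are worse by a factor of order at least $\sqrt{\Lambda\wedge T}$, and their regret is linear in $T$ once $n\ge be^T$.

\subsection{An algorithm that stays within budget at all stages}\label{sec:ledger}
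At each stage we arrange $\Nc_t$ in a uniformly random list of ordered pairs $(i_1,i_1'),\dots,(i_n,i_n')$ and treat $i_1,\dots,i_{m_t}$. For $m\le n$ put
\[
r_t(m):=\sum_{j\le m}\big(Y_{i_j,t}(1)-Y_{i_j,t}(0)\big),\qquad
\hat r_t(m):=\sum_{j\le m}\big(Y_{i_j,t}(1)-Y_{i'_j,t}(0)\big).
\]
Then $r_t=r_t(m_t)$, and $\hat r_t(m)$ is observed for every $m\le m_t$. Let $\Gc_t$ be generated by all pairings and coins through stage $t$, including any coins tossed before stage $1$. Let $\Gc_t^-$ be generated by $\Gc_{t-1}$ and the coins of stage $t$. The pairing of stage $t$ is independent of $\Gc_t^-$. Stopping times refer to $(\Gc_t)$.

\begin{Lemma}[Pairing]\label{lem:pair}
Let $m\in\{0,\dots,n\}$ be $\Gc_t^-$-measurable. Given $\Gc_t^-$, both $r_t(m)$ and $\hat r_t(m)$ lie in $[-m,m]$, have mean $m\theta_t$ and have variance at most $m$. Moreover, for every real $z$,
\[
\E\big[e^{z(\hat r_t(m)-r_t(m))}\mid\Gc_t^-\big]\le e^{z^2m/2}.
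\]
\end{Lemma}

Algorithm~\ref{alg:ramp} keeps a \emph{ledger} $W_t$ of estimated gains, less a fee $\kappa$ per treated unit that covers the unobserved counterfactuals. A large ledger supports a ramp size of about $\gamma W_t$. A small ledger supports a size quadratic in $W_t$, which may be less than one, so that the feature is only probed occasionally.

\begin{algorithm}[ht]
\caption{The ledger ramp $\Ramp(k,\beta,\alpha)$}\label{alg:ramp}
\begin{algorithmic}[1]
\Require cap $k\in[n]$, budget $\beta>0$, tolerance $\alpha\in(0,1/10]$
\State $\kappa\gets\log(1/\alpha)/\beta$, \ $L\gets\log(e+k\sqrt T/\beta)$, \ $\gamma\gets\sqrt{2L/T}$, \ $W_0\gets(\beta/2)\wedge k\sqrt T$
\For{$t=1,\dots,T$}
\If{$\kappa>1$ or $\gamma>1/8$ or $W_{t-1}<8$} $m_t\gets0$
\Else
\State $\mu_t\gets k\wedge\Big(\dfrac1{\gamma W_{t-1}}+\dfrac{40(T-t)}{W_{t-1}^2}\Big)^{-1}$
\State \textbf{draw} $m_t\in\{\lfloor\mu_t\rfloor,\lceil\mu_t\rceil\}$ with mean $\mu_t$
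\EndIf
\State \textbf{run} stage $t$ and set $W_t\gets W_{t-1}+\hat r_t(m_t)-\kappa m_t$
\EndFor
\end{algorithmic}
\end{algorithm}

With $L$ as in Algorithm~\ref{alg:ramp}, define
\begin{equation}\label{eq:rho}
\rho(k,\beta,\alpha):=\sqrt{2TL}+128\Big(L+\sqrt T+\frac{T\log(1/\alpha)}\beta\Big).
\end{equation}

\begin{Proposition}\label{prop:ramp}
On every table, $\Ramp(k,\beta,\alpha)$ has the following properties.
\begin{enumerate}
\item[(a)] Always $W_t>0$ and $W_t-W_{t-1}\le k$. With probability at least $1-\alpha$,
\begin{equation}\label{eq:cert}
R_t>W_t-W_0-\beta/2>-\beta\qquad\text{for all }t\le T.
\end{equation}
\item[(b)] For every stopping time $\tau\le T$,
\[
\E S_\tau\le\frac{\E[W_\tau-W_0]}k+\rho(k,\beta,\alpha),\qquad \E R_\tau\ge\E[W_\tau-W_0]\ge-k\sqrt T .
\]
\end{enumerate}
In particular, $\Ramp(n,\beta,\alpha)$ is pathwise $(\alpha,-\beta)$-RRC and has regret at most $\rho(n,\beta,\alpha)$.
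\end{Proposition}

Lemma~\ref{lem:pair} and Proposition~\ref{prop:ramp} are proved in Appendix~\ref{app:ledger}.

\subsection{An algorithm whose regret does not grow with the population}\label{sec:surge}
Algorithm~\ref{alg:surge} runs the ledger ramp as a pilot, with a cap that depends only on $\delta$. It divides the pilot's gains into about $4/\delta$ bands and picks one band at random. While the pilot crosses that band, all ramp sizes are multiplied up to the scale of the population. A completed surge earns a surplus proportional to $n$, which then funds a full-scale ledger ramp. On any run, at most one band is entered and not completed.

\begin{algorithm}[ht]
\caption{Release with a randomized surge}\label{alg:surge}
\begin{algorithmic}[1]
\Require $b>0$, $\delta\in(0,1/10]$
\State $\alpha\gets\delta/4$, \ $Q\gets\lceil1/\alpha\rceil$, \ $k\gets\lceil64/\alpha^3\rceil$, \ $K\gets\lfloor n/k\rfloor$, \ $h\gets\max\{2,\alpha\sqrt T\}$
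\State \textbf{if} $n<k$, run $\Ramp(n,b,\delta)$ and skip the remaining steps
\State \textbf{draw} $J$ uniformly from $[Q]$
\State \textbf{start} the pilot $\Ramp(k,b,\alpha)$, which proposes sizes $p_t$ and updates $W_t$ by $\hat r_t(p_t)-\kappa p_t$
\State \textbf{let} $Z_t:=(W_t-W_0)/k$ and $\sigma_j:=\min\{0\le t\le T:Z_t\ge jh\}$
\State \textbf{at} stages $t\le\sigma_{J-1}$, set $m_t\gets p_t$
\State \textbf{at} stages $\sigma_{J-1}<t\le\sigma_J$, set $m_t\gets Kp_t$
\State \textbf{at} stages $t>\sigma_J$, follow a fresh copy of $\Ramp(n,nh/8,\alpha)$
\end{algorithmic}
\end{algorithm}

A fresh copy uses the same value of $T$, counts its own stages from $1$, and is cut off when the release ends.

\begin{Theorem}\label{thm:surge}
For all $n,T\ge1$ and $b>0$, Algorithm~\ref{alg:surge} is $(\delta,B)$-RRC. With $k,\alpha$ as in that algorithm, on every table,
\[
\Reg(Y)\le\sqrt{2T\ell}+\rho(k,b,\alpha)+C\Big(\sqrt T+\frac1\delta\Big)\le C\Big(\frac{T\ell}b+\sqrt{T\ell}+\frac1\delta\Big).
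\]
\end{Theorem}

The proof is in Appendix~\ref{app:surge}. The term $1/\delta$ arises from waiting for the cumulative effect to climb through the bands. For intermediate horizons this wait can be shortened. If the cumulative effect rises smoothly, a small stake compounds quickly without any surge. If it fluctuates, the fluctuations supply many short opportunities to surge. Appendix~\ref{app:mid} exploits both possibilities at once and proves the following.

\begin{Theorem}\label{thm:mid}
If $1/\delta\le T\le\delta^{-2}$ and $\Lambda\le1/\delta$, there is a $(\delta,B)$-RRC design such that, on every table,
\[
\Reg(Y)\le C\Big(\frac{T\ell}b+\sqrt{T\ell}+\sqrt{\Lambda/\delta}\Big).
\]
\end{Theorem}

\subsection{Robustness to modified features, and limitations}
A fixed table allows any drift or modification that does not respond to the experiment. If the feature is modified in response to earlier stages, the outcomes of stage $t$ become $\Gc_{t-1}$-measurable. Lemma~\ref{lem:pair} and Proposition~\ref{prop:ramp}(a) then hold with the same proofs, so Algorithm~\ref{alg:ramp} remains safe. No design can exploit the terminal constraint in that setting: the effects could be set to zero at the first moment of ruin, so terminal safety implies pathwise safety.

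For the same reason, Theorems~\ref{thm:surge} and~\ref{thm:mid} protect each fixed stage, as in \eqref{eq:each}, but not a stage chosen after seeing the data. All our designs use the horizon $T$, and their regret is bounded in expectation. The constants are large and have not been optimized for releases with only a few stages.

\begin{thebibliography}{99}\small
\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem{BP} F. Black and A. F. Perold. Theory of constant proportion portfolio insurance. \emph{J. Econom. Dynam. Control}, 16, 1992.
\bibitem{BF} D. Blackwell and T. S. Ferguson. The Big Match. \emph{Ann. Math. Statist.}, 39, 1968.
\bibitem{Cheng} Q. Cheng. Reserve-aware contrast certificates for conservative bandits with uncertain baselines. arXiv:2609.39106, 2026.
\bibitem{Cover} T. M. Cover. Behavior of sequential predictors of binary sequences. \emph{Fourth Prague Conference on Information Theory}, 1965.
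\bibitem{Drucker} A. Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Trans. Comput. Theory}, 5, 2013.
\bibitem{EKMW} E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.
\bibitem{HRMS} S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49, 2021.
\bibitem{Hu} T. Hu, L. Cai, and E.-V. Vlatakis-Gkaragkounis. Prudent-Banker: No extra fees for baseline safety in adversarial bandits with and without delays. arXiv:2605.23351, 2026.
\bibitem{KP} M. Kapralov and R. Panigrahy. Prediction strategies without loss. \emph{NeurIPS}, 2011.
\bibitem{Kelly} J. L. Kelly. A new interpretation of information rate. \emph{Bell System Tech. J.}, 35, 1956.
\bibitem{Koolen} W. M. Koolen. The Pareto regret frontier. \emph{NeurIPS}, 2013.
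\bibitem{Lat} T. Lattimore. The Pareto regret frontier for bandits. \emph{NeurIPS}, 2015.
\bibitem{LMB} Y. Li, J. Mao, and I. Bojinov. Balancing risk and reward: An automated phased release strategy. arXiv:2305.09626, 2023.
\bibitem{MN} J.-F. Mertens and A. Neyman. Stochastic games. \emph{Internat. J. Game Theory}, 10, 1981.
\bibitem{MB} R. M. Metcalfe and D. R. Boggs. Ethernet: Distributed packet switching for local computer networks. \emph{Comm. ACM}, 19, 1976.
\bibitem{Muller} A. M\"uller, J. Schneider, S. Skoulakis, L. Viano, and V. Cevher. Best of both worlds: Regret minimization versus minimax play. \emph{ICML}, 2025.
\bibitem{MVY} A. Mu\~noz Medina, S. Vassilvitskii, and D. Yin. Online learning for non-stationary A/B tests. arXiv:1802.05315, 2018.
\bibitem{Ros} P. R. Rosenbaum. Effects attributable to treatment: Inference in experiments and observational studies with a discrete pivot. \emph{Biometrika}, 88, 2001.
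\bibitem{WSLS} Y. Wu, R. Shariff, T. Lattimore, and C. Szepesv\'ari. Conservative bandits. \emph{ICML}, 2016.
\bibitem{SQR} Y. Xu, W. Duan, and S. Huang. SQR: Balancing speed, quality and risk in online experiments. \emph{KDD}, 2018.
\bibitem{Zhao} Z. Zhao, M. Liu, and A. Deb. Safely and quickly deploying new features with a staged rollout framework using sequential test and adaptive experimental design. arXiv:1905.10493, 2019.
\end{thebibliography}

\appendix

\section{Analysis of the ledger ramp}\label{app:ledger}
We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x>0$ with probability at most $1/x$.

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
The ranges are clear, and the means follow because each $i_j$ and each $i_j'$ is uniform on $\Nc_t$. A sum of $m$ draws without replacement from numbers in an interval of length $d$ has variance at most $md^2/4$. Now $r_t(m)$ is such a sum with $d=2$. Also $\hat r_t(m)$ is a difference of two such sums with $d=1$, so its standard deviation is at most $\sqrt m$.

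Finally, $\hat r_t(m)-r_t(m)=\sum_{j\le m}(Y_{i_j,t}(0)-Y_{i_j',t}(0))$. Given the unordered pairs $\{i_j,i_j'\}$, their orientations are independent and fair. The sum is then a combination of independent signs with coefficients in $[0,1]$, and $\cosh z\le e^{z^2/2}$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ramp}]
If $\kappa>1$ or $\gamma>1/8$, nobody is treated and $\rho\ge T$, so all claims hold. Assume $\kappa\le1$ and $\gamma\le1/8$.

\emph{Part (a).} Write $w=W_{t-1}$ and $X=W_t-W_{t-1}$. Clearly $X\le m_t\le k$, and $X=0$ if $w<8$. If $w\ge8$, then $\mu_t\le\gamma w$, so
\begin{equation}\label{eq:step}
|X|\le(1+\kappa)m_t\le\varepsilon w,\qquad\text{where }\varepsilon:=2\gamma+2/w\le1/2 .
\end{equation}
Hence $W_t>0$. Lemma~\ref{lem:pair} with $z=2\kappa$ shows that $\exp\{2\kappa(W_t-W_0-R_t)\}$ is a supermartingale. It reaches $e^{\kappa\beta}=1/\alpha$ with probability at most $\alpha$. Since $W_0\le\beta/2$, this proves \eqref{eq:cert}.

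\emph{Part (b).} The bounds on $\E R_\tau$ hold because $r_t$ and $\hat r_t(m_t)$ have the same conditional mean, $W_\tau>0$ and $W_0\le k\sqrt T$. For the bound on $\E S_\tau$, define for $w>0$ and $0\le t\le T$
\[
G_t(w):=\frac{\log w}\gamma-\frac{40(T-t)}w,\qquad F_t(w):=\max_{0<u\le w}\Big\{G_t(u)+\frac{w-u}k\Big\}.
\]
The function $G_t$ is strictly concave, and $G_t'$ decreases from $\infty$ to $0$. So $F_t$ equals $G_t$ until $G_t'$ falls to $1/k$, and is affine afterwards. Thus $F_t'=\max\{G_t',1/k\}$ is locally Lipschitz, and $|F_t''|\le|G_t''|$ almost everywhere. Also $G_t(u)-G_{t-1}(u)=40/u\ge40/w$ for $u\le w$, so
\begin{equation}\label{eq:time}
F_t(w)\ge F_{t-1}(w)+40/w .
\end{equation}
We claim that
\begin{equation}\label{eq:drift}
\E[F_t(W_t)\mid\Gc_{t-1}]-F_{t-1}(W_{t-1})\ge\theta_t-\Big(2\kappa+\frac\gamma2+56\gamma^2\Big).
\end{equation}
If $w=W_{t-1}<8$, the left side is at least $5$ by \eqref{eq:time}, and the claim holds.

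Let $w\ge8$ and write $\mu=\mu_t$, so that $F_t'(w)=1/\mu$. The rounding has variance at most $\mu$. Hence, given $\Gc_{t-1}$, we have $\E X=\mu(\theta_t-\kappa)$ and $\E X^2\le(1+\kappa)^2(\mu^2+\mu)$. For $u\ge(1-\varepsilon)w$ we have $|G_t''(u)|\le(1-\varepsilon)^{-3}|G_t''(w)|$. Taylor's formula and \eqref{eq:step} give
\[
\E[F_t(w+X)\mid\Gc_{t-1}]\ge F_t(w)+\theta_t-\kappa-\frac\phi2(\mu^2+\mu)|G_t''(w)|,\qquad \phi:=\frac{(1+\kappa)^2}{(1-\varepsilon)^3}.
\]
Put $p=1/(\gamma w)$ and $q=40(T-t)/w^2$. Then $\mu\le1/(p+q)$ and $|G_t''(w)|=(p+2q)/w$. Since $p(p+2q)\le(p+q)^2$,
\[
\mu^2|G_t''(w)|\le\frac1{pw}=\gamma,\qquad\mu|G_t''(w)|\le\frac2w .
\]
By convexity on $\kappa\in[0,1]$ and $\varepsilon\in[0,1/2]$, we have $\phi\le(1+3\kappa)(1+14\varepsilon)\le32\wedge(1+3\kappa+56\varepsilon)$. Using $\gamma\le1/8$,
\[
\frac\phi2\Big(\gamma+\frac2w\Big)\le\frac\gamma2+\frac{3\gamma\kappa}2+28\gamma\varepsilon+\frac{32}w\le\frac\gamma2+\kappa+56\gamma^2+\frac{39}w .
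\]
Together with \eqref{eq:time}, this proves \eqref{eq:drift}.

The ledger stays in a compact subset of $(0,\infty)$, so we may sum \eqref{eq:drift} up to $\tau$ and take expectations. Maximizing $\gamma^{-1}\log u-u/k$ gives $F_t(w)\le w/k+\gamma^{-1}\log(k/(e\gamma))$. Also $F_0\ge G_0$. Hence
\[
\E S_\tau\le\frac{\E W_\tau}k+\frac1\gamma\log\frac k{e\gamma W_0}+\frac{40T}{W_0}+T\Big(2\kappa+\frac\gamma2+56\gamma^2\Big).
\]
Since $\gamma\ge1/\sqrt T$, we have $k/(e\gamma W_0)\le e^{-1}\max\{2k\sqrt T/\beta,1\}\le e^L$. Furthermore,
\[
\frac L\gamma+\frac{\gamma T}2=\sqrt{2TL},\qquad 56\gamma^2T=112L,\qquad \frac{40T}{W_0}\le80\kappa T+40\sqrt T,\qquad\frac{W_0}k\le\sqrt T .
\]
This proves (b). The last sentence of the proposition follows by taking $k=n$ and $\tau=T$, since $\rho\ge\sqrt T$.
\end{proof}

\paragraph{Two consequences.} Suppose a design follows a fresh copy of $\Ramp(n,\beta,\alpha)$ after a stopping time $\sigma\le T$. Condition on $\Gc_\sigma$, and apply Proposition~\ref{prop:ramp} to the remaining stages padded with zero outcomes. We get $R_T-R_\sigma>-\beta$ with probability at least $1-\alpha$, and $\E[R_T-R_\sigma]/n\ge\E(S_T-S_\sigma)^+-\rho(n,\beta,\alpha)$. Since $S_T^+\le(\E S_\sigma)^++\E(S_T-S_\sigma)^+$,
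\begin{equation}\label{eq:restart}
\Reg(Y)\le(\E S_\sigma)^+-\frac{\E R_\sigma}n+\rho(n,\beta,\alpha).
\end{equation}

Next, a cap that is polynomial in $1/\delta$ is cheap. We have $L\le\log k+1+\sqrt T/\beta$, and so $\sqrt{TL}\le\sqrt{T\log k}+\sqrt T+T/\beta$. For each $a>0$ there is therefore a constant $C_a$ such that
\begin{equation}\label{eq:cheap}
k\le\delta^{-a},\quad \beta\ge b/2,\quad \alpha\ge\delta/5\quad\Longrightarrow\quad\rho(k,\beta,\alpha)\le C_a\Big(\sqrt{T\ell}+\ell+\frac{T\ell}b\Big).
\end{equation}

\section{Analysis of the randomized surge}\label{app:surge}
\begin{proof}[Proof of Theorem~\ref{thm:surge}]
The second inequality follows from \eqref{eq:cheap} and $\ell\le1/\delta$. If $n<k$, the theorem follows from Proposition~\ref{prop:ramp}, because $\rho(n,b,\delta)\le\rho(k,b,\alpha)$. Assume $n\ge k$, so that $n/2\le Kk\le n$.

For the analysis, continue the pilot through stage $T$, using the pairings and its own coins. The whole process $(p_t,Z_t)$, and hence every $\sigma_j$, is then independent of $J$. The design uses this process only through stage $\sigma_J$. Until then $p_t\le m_t\le n$, so the required data are observed. By Proposition~\ref{prop:ramp}, $Z_t\ge-\sqrt T$ and $Z_t-Z_{t-1}\le1$. In particular, $Z_t\le jh+1$ for $t\le\sigma_j\wedge T$.

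\emph{Risk of ruin.} Let
\[
D:=\sum_{t\le T}\I(\sigma_{J-1}<t\le\sigma_J)\,\big(r_t(Kp_t)-K\hat r_t(p_t)\big).
\]
By Lemma~\ref{lem:pair}, the summands are martingale differences with conditional standard deviation at most $\sqrt{Kk}+K\sqrt k\le2K\sqrt k$. Each of the following four events has probability at most $\alpha$.
\begin{enumerate}
\item The pilot, with gains $\sum_{s\le t}r_s(p_s)$, violates \eqref{eq:cert}.
\item $\sigma_{J-1}<\infty$ and $\sigma_J=\infty$. Given the pilot, this holds for at most one value of $J$.
\item $|D|\ge Kkh/4$. Chebyshev's inequality bounds its probability by $64T/(kh^2)\le64/(k\alpha^2)\le\alpha$.
\item $\sigma_J<\infty$ and $R_T-R_{\sigma_J}\le-nh/8$.
\end{enumerate}
Suppose none of them occurs. If $\sigma_{J-1}=\infty$, the design coincides with the pilot and $R_T>-b$. Otherwise $\sigma_J\le T$, $R_{\sigma_{J-1}}>-b$, and
\[
R_{\sigma_J}-R_{\sigma_{J-1}}\ge Kk(Z_{\sigma_J}-Z_{\sigma_{J-1}})-|D|\ge Kk(h-1)-\frac{Kkh}4\ge\frac{Kkh}4\ge\frac{nh}8 .
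\]
Again $R_T>-b$. The risk of ruin is thus at most $4\alpha=\delta$.

\emph{Regret.} Let $\sigma=\sigma_J\wedge T$ and $\sigma'=\sigma_{J-1}\wedge T$. Proposition~\ref{prop:ramp}(b), applied to the pilot, gives $\E S_\sigma\le Qh+1+\rho(k,b,\alpha)$. By Lemma~\ref{lem:pair},
\[
\E R_\sigma\ge k\,\E Z_{\sigma'}+Kk\,\E[Z_\sigma-Z_{\sigma'}]\ge-n(2\sqrt T+Qh).
\]
Here $Qh\le16/\delta+2\sqrt T$. For the final ramp we have $L\le\log(e+32/\delta)\le\ell+4$, and
\[
\frac{T\log(1/\alpha)}{nh/8}\le\frac{8\sqrt T\log(1/\alpha)}{k\alpha}\le\sqrt T .
\]
So $\rho(n,nh/8,\alpha)\le\sqrt{2T\ell}+C(\sqrt T+1/\delta)$. Substituting these bounds into \eqref{eq:restart} completes the proof.
\end{proof}

\section{An algorithm for intermediate horizons}\label{app:mid}
\begin{proof}[Proof of Theorem~\ref{thm:mid}]
Set
\[
\alpha=\frac\delta5,\quad Q=\Big\lceil\frac1\alpha\Big\rceil,\quad k=\Big\lceil\frac{8T}{\alpha\delta^2}\Big\rceil,\quad\gamma=\frac{\sqrt{\Lambda\delta}}2,\quad\eta=\frac1{20},\quad D_*=1+\frac{\log(T/\alpha)}\eta,\quad g=ne^{-D_*}.
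\]
By assumption $\gamma\le1/2$ and $\ell\le T\le\delta^{-2}$. So $D_*\le C\ell$, and $n_0:=T\max\{k,e^{D_*}\}\le\delta^{-C}$. If $n<n_0$, then $\Ramp(n,b,\delta)$ suffices by \eqref{eq:cheap}. Assume $n\ge n_0$, so that $kT\le n$ and $T\le g\le n$.

\paragraph{The design.} Draw $J$ uniformly from $[Q]$. There are three phases.

\emph{Phase 1} earns enough to treat $k$ units at every later stage. Run $\Ramp(kT,b/2,\alpha)$ until the first stage $s$ with $W_s-W_0\ge kT$. Put $s=T$ if there is no such stage.

\emph{Phase 2} uses, for $s<t\le T$, the quantities
\[
x_t:=\max\{\hat r_t(k)/k-\delta,\,-1\}\in[-1,1],\qquad y_t:=-\log(1-x_t/2).
\]
Start from $A_s=b/2$ and $Z_s=H_s=D_s=0$. Before stage $t$, toss a coin $I_t\in\{0,1\}$ with mean $e^{-\eta D_{t-1}}$. After the stage, set
\[
A_t=A_{t-1}(1+\gamma x_t),\qquad Z_t=Z_{t-1}+I_ty_t,\qquad H_t=\max_{s\le u\le t}Z_u,\qquad D_t=H_t-Z_t .
\]
Define
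\[
\sigma_j:=\min\{s\le t\le T:Z_t\ge2j\},\qquad\nu:=\min\{t\ge s:A_t\ge n\text{ or }D_t\ge D_*\text{ or }t=T\}.
\]
As in Appendix~\ref{app:surge}, these objects are defined through stage $T$ from the pairings and coins, and are independent of $J$. Phase 2 ends at $\sigma:=\nu\wedge\sigma_J$. For $t\ge\sigma_{J-1}$ let $U_t:=g\exp(Z_{\sigma_{J-1}}-Z_t)$. At stages $s<t\le\sigma$ we treat
\[
m_t:=\max\{k,\lceil a_t\rceil\}\text{ units},\qquad a_t:=\gamma A_{t-1}+\begin{cases}I_tU_{t-1}/2,&t>\sigma_{J-1},\\0,&t\le\sigma_{J-1}.\end{cases}
\]
At these stages $A_{t-1}<n$, and $U_{t-1}\le ge^{D_{t-1}}<n$ whenever it is defined. So $k\le m_t\le n$, the value $x_t$ is observed, and $0\le m_t-a_t\le k$.

\emph{Phase 3} follows a fresh copy of $\Ramp(n,g/2,\alpha)$ after stage $\sigma$.

\paragraph{Gains in Phase 2.} Since $U_t=U_{t-1}(1-I_tx_t/2)$, both parts of $a_tx_t$ telescope. Thus
\begin{equation}\label{eq:tele}
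\sum_{s<t\le\sigma}m_tx_t\ge A_\sigma-\frac b2+\Gamma-kT,
\end{equation}
where $\Gamma=g-U_\sigma$ if $\sigma>\sigma_{J-1}$, and $\Gamma=0$ otherwise. We have $|y_t|\le\log2$. So if $\sigma=\sigma_J$, then $Z_\sigma-Z_{\sigma_{J-1}}\ge2-\log2>\log2$, and $\Gamma\ge g/2$. In all cases $\Gamma\ge-3n/2$. Also $A_\sigma-b/2\ge-n$, because $\sigma>s$ forces $b/2<n$. Hence the right side of \eqref{eq:tele} is at least $-4n$.

\paragraph{Risk of ruin.} Each of the following five events has probability at most $\alpha$.
\begin{enumerate}
\item Phase 1 violates \eqref{eq:cert}.
\item For some $s<t\le\sigma$, either $\hat r_t(k)/k$ or $r_t/m_t$ differs from $\theta_t$ by more than $\delta/2$. Lemma~\ref{lem:pair} and Chebyshev's inequality bound its probability by $8T/(k\delta^2)\le\alpha$.
\item $D_t\ge D_*$ for some $t$. The first such stage has $I_t=1$ and $D_{t-1}\ge D_*-1$, so the probability is at most $Te^{-\eta(D_*-1)}=\alpha$.
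\item $\sigma_{J-1}<\nu<\sigma_J$. Given the pairings and coins, this holds for at most one value of $J$.
\item $R_T-R_\sigma\le-g/2$.
\end{enumerate}
Suppose none of them occurs. If $s=T$, then $R_T>-b/2$. Otherwise $R_s>kT-b/2$ by \eqref{eq:cert}, and $r_t\ge m_tx_t$ throughout Phase 2. Then \eqref{eq:tele} gives
\[
R_\sigma>-b+A_\sigma+\Gamma .
\]
If $\sigma=\sigma_J$, then $A_\sigma+\Gamma\ge g/2$. If not, then $\sigma=\nu\le\sigma_{J-1}$ and $\Gamma=0$, and either $\sigma=T$ or $A_\sigma\ge n\ge g/2$. In every case $R_T>-b$. The risk of ruin is at most $5\alpha=\delta$.

\paragraph{Regret.} Let $X_1:=\E\sum_{s<t\le\sigma}x_t$ and $X_2:=\E\sum_{s<t\le\sigma}x_t^2$. We first show that $X_1\le C\sqrt{\Lambda/\delta}$. For this we may assume $X_1\ge0$.

Let $f(u)=u$ for $u\ge0$ and $f(u)=(1-e^{-\eta u})/\eta$ for $u<0$, and put $\Psi_t:=H_t+f(-D_t)$. Then $\Psi_s=0$ and
\[
\Psi_t-\Psi_{t-1}=f(-D_{t-1}+I_ty_t)-f(-D_{t-1}).
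\]
For $d\ge0$ we have $f'(-d)=e^{\eta d}$, and $f'$ is $\eta e^{\eta(d+1)}$-Lipschitz on $[-d-1,\infty)$. Given $\Gc_{t-1}$, the coin $I_t$ is independent of $x_t$. On $[-1,1]$, the function $-\log(1-x/2)$ has first derivative in $[1/3,1]$ and second derivative at least $1/9$. So $|y_t|\le|x_t|$ and $y_t\ge x_t/2+x_t^2/18$. Since $\eta e^\eta/2\le1/36$, on $\{t>s\}$ we obtain
\[
\E[\Psi_t-\Psi_{t-1}\mid\Gc_{t-1},x_t]\ge y_t-\frac{\eta e^\eta}2y_t^2\ge\frac{x_t}2+\frac{x_t^2}{36}.
\]
As $\Psi_\sigma\le H_\sigma\le2Q+1\le3Q$, it follows that $X_2\le108Q$.

Next, $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and $\log(A_\sigma/A_s)\le(\log(3n/b))^+\le3\Lambda$. Therefore $\gamma X_1-\gamma^2X_2\le3\Lambda$, and
\[
X_1\le\frac{3\Lambda}\gamma+108\gamma Q\le C\sqrt{\Lambda/\delta}.
\]

Finally, $\theta_t-\delta\le\E[x_t\mid\Gc_t^-]\le\theta_t$, and $W_s-W_0\le2kT$. Proposition~\ref{prop:ramp}(b) and \eqref{eq:tele} give
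\[
\E S_\sigma\le2+\rho(kT,b/2,\alpha)+X_1+\delta T,\qquad \E R_\sigma\ge-n\sqrt T-4n .
\]
Here $\delta T\le\sqrt T$, and \eqref{eq:cheap} bounds $\rho(kT,b/2,\alpha)$. In Phase 3 we have $L=\log(e+2e^{D_*}\sqrt T)\le C\ell$ and $g\ge T$, so $\rho(n,g/2,\alpha)\le C\sqrt{T\ell}$. The theorem follows from \eqref{eq:restart}.
\end{proof}

\section{Lower bounds}\label{app:lower}
Fix a design and let $v:=\sup_Y\Reg(Y)$. Bounds that hold on every table also hold on average over a random table drawn independently of the design's randomness. We use two standard facts. For probability measures $P,P'$ and an event $E$, the data-processing inequality gives
\begin{equation}\label{eq:kl}
P(E)\log\frac1{P'(E)}\le\KL(P\|P')+\log2 .
\end{equation}
Also, $\KL(\mathrm{Bern}(p)\|\mathrm{Bern}(q))\le(p-q)^2/(q(1-q))$.

A \emph{sign table} has $Y_{i,t}(1)=(1+\xi_t)/2$ and $Y_{i,t}(0)=(1-\xi_t)/2$ for all $i$, where $\xi_t\in\{-1,0,1\}$. On such a table $\theta_t=\xi_t$ and $r_t=m_t\xi_t$. Under $\PP_\mu$, the $\xi_t$ are independent, $\{\pm1\}$-valued and have mean $\mu$. Then $\E_0R_T=0$. H\"older's inequality, with $\E_0S_T^2=T$ and $\E_0S_T^4\le3T^2$, gives $\E_0|S_T|\ge\sqrt{T/3}$. So every design has
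\begin{equation}\label{eq:base}
v\ge\E_0S_T^+\ge\sqrt T/4 .
\end{equation}

\begin{Lemma}[Price of hidden harm]\label{lem:hidden}
If the design is $(\delta,B)$-RRC and $n\ge\ell$, then $v\ge c\min\{T,T\ell/b\}$.
\end{Lemma}
\begin{proof}
Let $s=\max\{4,\ell/140\}$, $\epsilon=\min\{1/8,s/(4b)\}$ and $K=\lceil s/\epsilon^2\rceil$. It suffices to prove $v\ge c\epsilon T$. If $K>nT/2$, then $\epsilon^2T^2\le4sT/n\le8T$, because $n\ge\ell>2$, and \eqref{eq:base} finishes the proof. Assume $K\le nT/2$.

Under $P_\pm$, let all potential outcomes be independent, with $Y_{i,t}(1)\sim\mathrm{Bern}(\frac12\pm\epsilon)$ and $Y_{i,t}(0)\sim\mathrm{Bern}(\frac12)$. The experiment can be generated from three independent sources: the randomness of the design and assignments; an array of outcomes for control units; and an i.i.d.\ sequence $(a_j,a_j')_{j\ge1}$ that supplies $(Y(1),Y(0))$ to the treated units in order of treatment. With $\Sigma_j:=\sum_{i\le j}(a_i-a_i')$ and $M:=\sum_tm_t$, we have $R_T=\Sigma_M$.

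Let $E:=\{M\ge K\}$. The decision to treat a $K$th unit is made before $a_K$ is seen, and no $a_j'$ is ever seen. So $E$ depends only on $a_1,\dots,a_{K-1}$ and the first two sources. Under $P_+$, the means of $S_T$ and $R_T$ are $\epsilon T$ and $\epsilon\E_+M$. Hence
\[
v\ge\epsilon\,(T-\E_+M/n)\ge\frac{\epsilon T}2\,P_+(E^c).
\]
It remains to show that $P_+(E^c)\ge c$.

Let $\tilde P$ agree with $P_-$, except that $a_j\sim\mathrm{Bern}(\frac12+\epsilon)$ and $a_j'\sim\mathrm{Bern}(\frac12+2\epsilon)$ for $j\le K$. Then $\tilde P(E)=P_+(E)$. Under both $P_-$ and $\tilde P$, the increments of $\Sigma$ have mean $-\epsilon$. Hoeffding's lemma, applied to $a_j$ and $a_j'$ separately, shows that $\exp(2\epsilon\Sigma_j+j\epsilon^2)$ is a supermartingale under both. Let $G:=\{\Sigma_j\le-b\text{ for all }j\ge K\}$. On $G^c$ the supermartingale reaches $e^{s-2\epsilon b}\ge e^2$, so $G^c$ has probability at most $e^{-2}$ under both measures. Since $E\cap G$ implies ruin, $P_-(E\cap G)\le\delta$.

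Suppose $s=\ell/140$. We have $K\epsilon^2\le s+1/64$, so $\KL(\tilde P\|P_-)+\log2\le34K\epsilon^2+\log2\le35s$. By \eqref{eq:kl}, $\tilde P(E\cap G)\le35s/\ell=1/4$. Thus $P_+(E)\le1/4+e^{-2}<1/2$.

Suppose instead $s=4$. Then $P_-(E^c)\ge1-\delta-e^{-2}\ge1/2$. On the variables that determine $E$, the divergence of $P_-$ from $P_+$ is at most $18K\epsilon^2\le73$. By \eqref{eq:kl}, $P_+(E^c)\ge c$.
\end{proof}

\begin{Lemma}[Price of drift]\label{lem:drift}
Let the design be $(\delta,B)$-RRC, and put $\lambda:=\Lambda\wedge\ell$. Then $v\ge(T\wedge\sqrt{T\lambda})/30$. If $T\ge\delta^{-2}$, then also $v\ge\sqrt{2T\lambda}-7\sqrt T$.
\end{Lemma}
\begin{proof}
By \eqref{eq:base} we may assume $\lambda\ge2$. Under $\PP_0$, $R_t$ is a martingale with increments bounded by $n$. The RRC constraint and Azuma's inequality give
\[
\E_0R_T^+=\E_0R_T^-\le b+n\sqrt T\int_0^\infty\big(\delta\wedge e^{-z^2/2}\big)\,dz\le b+n\sqrt T\,\delta(1+\sqrt{2\ell}).
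\]
On each fixed table, $\E R_T^+\ge(\E R_T)^+\ge n(S_T-v)^+$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\PP_0(S_T\ge v+\sqrt T)\le\frac b{n\sqrt T}+e^{-\ell}(1+\sqrt{2\ell})\le e^{-\lambda}(3+\sqrt{2\lambda}).
\end{equation}
The last step uses $n\sqrt T/b=e^\Lambda-e\ge e^\Lambda/2$, and that $e^{-z}(1+\sqrt{2z})$ decreases for $z\ge1$.

Put $x:=v/\sqrt T+3$ and $\mu:=x/\sqrt T$. By \eqref{eq:base}, $x\le13v/\sqrt T$. So if $\mu>1/2$, then $v\ge T/26$, which gives the first claim. Suppose $\mu\le1/2$. The event $|S_T-x\sqrt T|\le2\sqrt T$ has $\PP_\mu$-probability at least $3/4$ and implies $S_T\ge v+\sqrt T$. On this event, using $\operatorname{artanh}\mu\le\mu+\mu^3$,
\[
\log\frac{d\PP_\mu}{d\PP_0}=S_T\operatorname{artanh}\mu+\frac T2\log(1-\mu^2)\le\frac{x^2}2+2x+\frac{x^3(x+2)}T .
\]
Comparing with \eqref{eq:tail} yields
\begin{equation}\label{eq:compare}
\lambda\le\frac{x^2}2+2x+\frac{x^3(x+2)}T+\log(4+2\sqrt\lambda).
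\end{equation}
Since $x\ge3$ and $x^2\le T/4$, the right side is at most $2x^2+\lambda/2+2$. Hence $\lambda\le5x^2$ and $v\ge\sqrt{T\lambda}/30$.

Now let $T\ge\delta^{-2}$. If $x+2\ge\sqrt{2\lambda}$, the second claim holds. Otherwise $x^2\le2\ell$. Then $\mu^2\le2\ell\delta^2\le1/4$ and $x^3(x+2)/T\le8\ell^2\delta^2\le1$. So \eqref{eq:compare} applies and gives $2\lambda-(x+2)^2\le2\log(4+2\sqrt\lambda)$. Therefore
\[
\sqrt{2\lambda}-(x+2)\le\frac{2\log(4+2\sqrt\lambda)}{\sqrt{2\lambda}}\le2,
\]
which is the second claim.
\end{proof}

\begin{Lemma}[Price of staying within budget]\label{lem:path}
Let $T_0\in[T]$, and suppose $\PP(\min_{t\le T_0}R_t\le B)\le1/8$ on every sign table. Then $v\ge(T_0\wedge\sqrt{T_0\Lambda})/144$.
\end{Lemma}
\begin{proof}
Put $\mu:=64v/T_0$. If $\mu>1/2$ we are done, so assume $\mu\le1/2$. In this proof, modify $\PP_\mu$ and $\PP_0$ by setting $\xi_t=0$ for $t>T_0$. Let
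\[
\nu:=\min\{t\le T_0:m_t\ge b+R_{t-1}\}
\]
be the first stage at which the whole remaining budget is at stake. The event $\{\nu=t\}$ is independent of $\xi_t$, and on it $\xi_t=-1$ causes ruin. Since $\PP_\mu(\xi_t=-1)\ge1/4$, we get $\PP_\mu(\nu<\infty)\le1/2$. Next, write
\[
R_{T_0}=64nv-\mu\sum_{t\le T_0}(n-m_t)+\sum_{t\le T_0}m_t(\xi_t-\mu).
\]
Under $\PP_\mu$, the quantity $\mu\sum_{t\le T_0}(n-m_t)$ is nonnegative, and its mean is at most $nv$ by the regret bound. The last sum is centered, and its variance is at most $n^2T\le16n^2v^2$ by \eqref{eq:base}. By the Markov and Chebyshev inequalities, each of the two exceeds $16nv$ in absolute value with probability at most $1/16$. So the event $E:=\{\nu=\infty,\ R_{T_0}\ge32nv\}$ has $\PP_\mu(E)\ge1/4$.

Under $\PP_0$, the process $b+\sum_{s\le t}m_s\xi_s\I(s<\nu)$ is a positive martingale. Hence
\[
\PP_0(E)\le\frac b{b+32nv}\le\frac1{1+n\sqrt T/b}\le e^{1-\Lambda}.
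\]
We have $\KL(\PP_\mu\|\PP_0)\le T_0\mu^2$, and $T_0\mu^2=4096v^2/T_0\ge256$. By \eqref{eq:kl}, $\Lambda\le4T_0\mu^2+4\le5\cdot4096\,v^2/T_0$. Since $5\cdot4096<144^2$, the lemma follows.
\end{proof}

\section{Combining the bounds}\label{app:assemble}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bounds.} For $\Vp$, combine Lemma~\ref{lem:hidden} with Lemma~\ref{lem:path} for $T_0=T$. For $\Vc$, inequality \eqref{eq:each} and a union bound show that every RRC design satisfies the hypothesis of Lemma~\ref{lem:path} with $T_0=T\wedge\lfloor1/(8\delta)\rfloor\ge T_\delta/16$. This gives $\Vc\ge c\sqrt{T_\delta(\Lambda\wedge T_\delta)}$. Lemmas~\ref{lem:hidden} and~\ref{lem:drift} supply the other two terms of \eqref{eq:V}, each capped at $T$. Averaging the three bounds gives the claim.

\emph{Upper bounds.} Both values are at most $T$, which proves the upper bound in \eqref{eq:Vp} when $\Lambda>T$. When $\Lambda\le T$, Proposition~\ref{prop:ramp} gives $\Vp\le\rho(n,b,\delta)\le C(T\ell/b+\sqrt{T\Lambda})$.

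If $\Lambda\le\ell$ or $T\le1/\delta$, the right side of \eqref{eq:V} is at least that of \eqref{eq:Vp}, and $\Vc\le\Vp$ suffices. Otherwise $\Lambda\wedge\ell=\ell$ and $T_\delta=1/\delta$. If $\Lambda\ge1/\delta$ or $T\ge\delta^{-2}$, then $1/\delta$ is at most the third or the second term of \eqref{eq:V}, respectively, and Theorem~\ref{thm:surge} gives the bound. The remaining case is Theorem~\ref{thm:mid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The lower bound is in Lemma~\ref{lem:drift}. The hypotheses give $\ell\le1/\delta\le\sqrt T$ and $T\log(4/\delta)/b\le\sqrt T$. If $\Lambda\le\ell$, then $\Vc\le\rho(n,b,\delta)\le\sqrt{2T\Lambda}+C\sqrt T$. If $\Lambda>\ell$, use Theorem~\ref{thm:surge}. There $k\le C\delta^{-3}$, so $k\sqrt T/b\le C$ and $\rho(k,b,\alpha)\le C\sqrt T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:split}]
For a stage-wise design, on every table,
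\[
\PP\Big(\min_{t\le T}R_t\le B\Big)\le\sum_t\PP(R_t\le B<R_{t-1})\le\E\sum_t\Delta_t\le-\log(1-\delta)\le\frac18 .
\]
For a deterministic RRC design, $R_t$ is nonrandom on each sign table, so \eqref{eq:each} forces $R_t>B$ for all $t$. In both cases Lemma~\ref{lem:path} applies with $T_0=T$.
\end{proof}

\end{document}
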